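# How weak can the Minty condition be for higher-order methods?

Claude

*Autonomous unpublished manuscript*

## Abstract

Vyas and Bullins showed that $p$th-order methods find an $\epsilon$-stationary point of a $p$th-order smooth, unconstrained min-max problem in $O(\epsilon^{-2/p})$ iterations. They assume the weak Minty inequality $\langle F(z),z-z^*\rangle\ge-\frac\rho2\|F(z)\|^q$ with $q=\frac{p+1}{p}$ and small $\rho$. We determine what lowering this exponent costs in dimension-free oracle complexity.

For every $p\ge1$, $1<q<\frac{p+1}{p}$ and $\rho>0$, min-max problems require $\exp(\epsilon^{-\Omega(1)})$ queries, even for randomized algorithms that see all derivatives. For minimization with $p\ge2$ and the same $q$ and $\rho$, the complexity stays polynomial. It equals $\Theta(\epsilon^{-\theta})$ with $\theta=\frac{p+1}{p}-(p-1)(q-1)$.

More generally, for $p\ge2$, small $\epsilon$ and objectives bounded below, we give bounds for minimization that match up to a factor depending only on $p$, for all $q>1$ and $\rho\ge0$. In particular, the rate $\epsilon^{-2/p}$ is optimal for $p\ge2$. The dimension of our hard instances is polynomial in the number of queries.

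## 1 Introduction

We consider the unconstrained problem
$$\min_x\max_y f(x,y),$$
where $f$ has Lipschitz $p$th derivatives and need not be convex in $x$ or concave in $y$. The task is to find $z=(x,y)$ with $\|F(z)\|\le\epsilon$, where $F=(\nabla_xf,-\nabla_yf)$.

Diakonikolas et al. (2021) solved this problem in $O(\epsilon^{-2})$ first-order steps under the weak Minty variational inequality (weak-MVI)
$$\langle F(z),z-z^*\rangle\ge-\tfrac\rho2\|F(z)\|^q,$$
with $q=2$ and small $\rho$. Vyas and Bullins (2023) showed that $p$th-order methods gain in two ways. Their method HOEG+ has the faster rate $O(\epsilon^{-2/p})$. It also tolerates the smaller exponent $q=\frac{p+1}p$, which is a weaker requirement wherever $F$ is small.

Their paper raises two questions. First, its Appendix B treats $q$ as a free parameter, so one may ask how small $q$ can be. Second, its Table 1 compares $\epsilon^{-2/p}$ with the rate $\epsilon^{-(p+1)/p}$ for general non-convex minimization, so one may ask what lies between these rates. We answer both questions for dimension-free algorithms.

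### 1.1 Our Contributions

Our lower bounds hold for randomized algorithms that receive all derivatives of $f$ at each query. In the rates below, $\epsilon\to0$ with the other parameters fixed.

- **The exponent cannot be lowered for min-max problems.** For $p\ge1$, $1<q<\frac{p+1}p$ and any $\rho>0$, the number of queries is exponential in a power of $1/\epsilon$ (Theorem 3.3).
- **For minimization, a lower exponent has an exact polynomial price.** For $p\ge2$, $1<q<\frac{p+1}p$ and $\rho>0$, the complexity is $\Theta(\epsilon^{-\theta})$ with $\theta=\frac{p+1}p-(p-1)(q-1)$. Every exponent between $\frac2p$ and $\frac{p+1}p$ occurs. For $p=2$ the rate is $\epsilon^{-(5/2-q)}$.
- **The bounds for minimization are tight in every parameter.** For $p\ge2$, objectives bounded below and $\epsilon$ as in (2.1), Theorems 3.4 and 3.7 match for all $q\ge1$ and $\rho\ge0$. The case $\rho=0$ shows that the rate of HOEG+ is optimal.

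| Problem class | $1<q<\frac{p+1}p$ | $q=\frac{p+1}p$ |
|---|---|---|
| Min-max, small $\rho$ (Vyas and Bullins, 2023) | none | $O(\epsilon^{-2/p})$ |
| Min-max, any $\rho>0$ (**this paper**) | $\exp\big(\Omega(\epsilon^{-(\frac{p+1}p-q)/7})\big)$ | $\Omega(\epsilon^{-2/p})$ |
| Minimization, bounded below, any $\rho>0$ (**this paper**) | $\Theta(\epsilon^{-\theta})$ | $\Theta(\epsilon^{-2/p})$ |

*Table 1: Dimension-free query complexity under $p$th-order smoothness, $p\ge2$.*

Theorem B.1 of Vyas and Bullins (2023) states the rate of HOEG+ without restricting $q$. Its proof bounds $\|F\|^{q-(p+1)/p}$ through an upper bound on $\|F\|$, which needs $q\ge\frac{p+1}p$. Our results show that this restriction is necessary for a bound depending only on the parameters of Section 2.

### 1.2 Additional Related Works

Adil et al. (2022) and Lin and Jordan (2022) developed the higher-order extragradient methods behind HOEG+. The latter obtain $O(\epsilon^{-2/p})$ for $\rho=0$. For $q=2$, Pethick et al. (2022) and Alacaoglu et al. (2024) enlarged the range of $\rho$ for first-order methods, and Tyurin et al. (2026) report a second-order counterpart. Vyas and Bullins (2026) retune HOEG+ and extend it to non-Euclidean norms. All of these results are upper bounds.

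For minimization without a Minty condition, the rate $\epsilon^{-(p+1)/p}$ of Nesterov and Polyak (2006) and Birgin et al. (2017) is optimal (Carmon et al., 2020). Section 6 of the last paper proves this under a bound on the distance to a minimizer. That result is the closest predecessor of Theorem 3.4, and it corresponds to our limit $q\to1$.

We take zero-chains and random rotations from Carmon et al. (2020) and Woodworth and Srebro (2016). Our chains are arranged on binary trees, which lets a long chain satisfy a Minty inequality with little slack. The length scales in Section 3.3 are in the spirit of Whitney (1935).

Exponential query bounds are known for Brouwer fixed points (Hirsch et al., 1989) and for constrained min-max problems (Daskalakis et al., 2021; Bernasconi et al., 2026). Those problems have no Minty hypothesis. Their bounds are superpolynomial in the dimension, whereas ours are not.

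## 2 Preliminaries

Norms are Euclidean or induced operator norms. The letters $c$ and $C$ denote positive constants that depend only on the integer $p\ge1$ and may change between lines. Fix $L,D,\epsilon>0$, $\rho\ge0$ and $q\ge1$.

**Assumption 1 ($p$th-order smoothness).** The function $f$ is $C^p$, and for all $z,z'$,
$$\Big\|F(z')-\sum_{i=0}^{p-1}\tfrac1{i!}\nabla^iF(z)[z'-z]^i\Big\|\le\frac L{p!}\|z'-z\|^p.$$

This holds whenever $\|\nabla^{p+1}f\|\le L$.

**Assumption 2 ($q$-weak-MVI).** There is a point $z^*$ with $F(z^*)=0$ and $\|z^*\|\le D$ such that $\langle F(z),z-z^*\rangle\ge-\frac\rho2\|F(z)\|^q$ for all $z$.

Let $\mathcal F_{\rm mm}$ be the class of functions, in any dimension, that satisfy both assumptions. Let $\mathcal F_{\min}$ be the subclass in which $y$ is absent, so that $F=\nabla f$, and $f$ is bounded below. We use no numerical bound on $f(0)-\inf f$.

**Definition 2.1 (Query complexity).** A point $z$ is $\epsilon$-stationary if $\|F(z)\|\le\epsilon$. A query returns $f$ and all its derivatives at one point, and the output of an algorithm counts as a query. A class *requires $T$ queries* if the following holds for every randomized algorithm. On some $C^\infty$ member of the class, with probability at least $1/2$, none of the first $\lfloor T\rfloor$ queries is $\epsilon$-stationary.

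**Definition 2.2 (Length scales).** For $g>0$, let
$$h(g)=(g/L)^{1/p},\qquad R(g)=h(g)+\rho g^{q-1}.$$

A Taylor model predicts $F$ to accuracy $g$ within distance $h(g)$. When $\|F(z)\|=g$, Assumption 2 places $z^*$ in the Minty half-space at $z$, shifted by $\frac\rho2g^{q-1}$. The ratio $R/h$ compares these two lengths, and it governs all our bounds.

The function $R$ is continuous, strictly increasing and unbounded. Throughout, we assume
$$R(\epsilon)\le D,\tag{2.1}$$
which holds for all small $\epsilon$ when $q>1$. We define
$$\mathcal T=\max\Big\{\frac{D^2R(g)^{p-1}}{h(g)^{p+1}}\ :\ g\ge\epsilon,\ R(g)\le D\Big\}.\tag{2.2}$$

## 3 Complexity Results

We first describe a way to build hard functions. We then apply it to min-max problems and to minimization, and finish with the matching algorithm.

### 3.1 Functions Defined by Random Walks

Fix a $C^\infty$ nondecreasing function $\sigma$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Choose it so that $\sigma'$ is symmetric about $3/2$ and nondecreasing on $[1,3/2]$. Then
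$$\min\{\sigma,1-\sigma\}\le\sigma'.$$
Let $\psi(u)=\int_0^u\sigma$ and $\Phi(u)=1/(1+e^{-u})$. Note that $\Phi'\ge1/10$ on $[-2,2]$.

**Coordinates.** Take a complete binary tree with its root at level $m\ge1$ and its leaves at level $0$. Each non-leaf vertex holds two coordinates of $z\in\mathbb R^N$, where $N=2^{m+1}-2$. Coordinate $t$ has a level $\ell(t)$ and a sign $\varsigma_t$, which is $+1$ for the minimizing player and $-1$ for the maximizing player.

Level $i\ge1$ has parameters $1\le r_i\le a_i\le H_i$, and level $0$ has a parameter $H_0$. We write $r(t),a(t),H(t)$ for the parameters of level $\ell(t)$, and we put $\xi_t=z_t/r(t)$.

**The walk.** View the coordinates as independent coins, with coin $t$ *on* with probability $\sigma(\xi_t)$. A walk starts at the root. At each non-leaf vertex it tosses one or both coins of that vertex, then moves to a child or stops, following a fixed rule. At a leaf it stops.

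A possible sequence of outcomes is a *run*. One run is the *goal*, and every other run *points to* a coordinate. Each run $\omega$ has a constant $v(\omega)$. Its payoff is $v(\omega)-\varsigma_ta(t)\Phi(\xi_t)$ if it points to $t$, and $v(\omega)$ if it is the goal. Define
$$\bar f(z)=\mathbb E[\text{payoff}]+\sum_t\varsigma_t\,r(t)\,\psi(-\xi_t),\qquad \bar F_t=\varsigma_t\,\partial_t\bar f.$$

Let $\pi_t$ be the probability that coin $t$ is tossed, and let $\lambda_t$ be the probability that the run points to $t$. Given that $t$ is tossed, let $E_t^{\rm off}$ and $E_t^{\rm on}$ be the expected payoffs when its outcome is forced. Put $\Delta_t=\varsigma_t(E_t^{\rm off}-E_t^{\rm on})$. We require three properties.

- **(W1)** A run that points to $t$ has found $t$ off. If $t\ge2$, it has also found some coin $s\ge t-1$ on. The goal finds coin $N$ on.
- **(W2)** $a(t)\le\Delta_t\le H(t)$ whenever $\pi_t>0$.
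- **(W3)** The payoff is a sum of rewards, one for each visited vertex, determined by that vertex and its tosses. A reward at level $i$ has the form $\alpha+\alpha'\Phi(\xi_t)$ with $|\alpha|+|\alpha'|\le H_i$ and $\ell(t)\ge i$.

Differentiating $\bar f$ gives
$$\delta_t:=-\bar F_t(z)=\frac{\pi_t\sigma'(\xi_t)\Delta_t+a(t)\lambda_t\Phi'(\xi_t)}{r(t)}+\sigma(-\xi_t).\tag{3.1}$$
All three terms are nonnegative. By (W1), they all vanish when $\xi_t\ge2$. Hence
$$\delta_t\ge0,\qquad\delta_tz_t\le2r(t)\delta_t.\tag{3.2}$$

The *likely run* at $z$ is the run in which each tossed coin is on exactly when $\xi_t\ge3/2$. Let $M$ be the set of coins it tosses, which contains at most two per level. By (3.1), $\bar F(z)=0$ if the likely run is the goal and every $\xi_t$ is either $0$ or at least $2$.

Finally, set
$$\kappa=10+2\sum_{i=1}^m\frac{r_i}{a_i},\qquad\Lambda=1+\max_b\sum_{i=0}^mH_i\Big(\sum_{l\ge i}\frac{b_l}{r_l}\Big)^{p+1}.$$
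Here $l$ ranges over $1,\dots,m$, and the maximum is over nonnegative $b\in\mathbb R^m$ with $\|b\|\le1$.

**Lemma 3.1.** *Under (W1)–(W3), the following hold.*

*(i) If $|z_s|<1$ for all $s\ge t$, then $\bar f(z)=\bar f(z_1,\dots,z_t,0,\dots,0)$.*

*(ii) $\|\nabla^{p+1}\bar f\|\le C\Lambda$. Also, $|\bar f(0)|$ and $\|\nabla^j\bar f\|$ for $1\le j\le p$ are at most $C(N+m^p\sum_iH_i)$.*

*(iii) If the likely run is not the goal, then $\|\bar F(z)\|\ge1/\kappa$.*

*(iv) For $1\le n\le m+1$,*
$$\sum_{t\notin M,\ \ell(t)<n}\delta_tz_t\le C\sum_{s\in M}\delta_s\frac{r(s)}{a(s)}\sum_{i=1}^{\min\{\ell(s),\,n-1\}}H_i.$$

*Proof.* (i) The coins $s\ge t$ are surely off, and their $\psi$ terms vanish. By (W1), every run of positive probability points to a coordinate at most $t$.

(ii) Fix a unit vector $u$ and let $b_l=\max_{\ell(t)=l}|u_t|$, so that $\|b\|\le1$. Let $P_l$ be the substochastic matrix of transition probabilities from level $l$ to level $l-1$. Let $\vartheta_i$ be the vector of expected rewards at the vertices of level $i$. Then
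$$\mathbb E[\text{payoff}]=\sum_{i=0}^mP_mP_{m-1}\cdots P_{i+1}\vartheta_i.$$
Each row of $P_l$ involves two coordinates of level $l$. Each entry of $\vartheta_i$ involves at most three coordinates, all of level at least $i$. In the maximum row-sum norm, the $j$th derivatives along $u$ therefore satisfy
$$\|P_l^{(j)}\|\le\Big(\frac{Cb_l}{r_l}\Big)^j,\qquad\|\vartheta_i^{(j)}\|\le H_i\Big(C\sum_{l\ge i}\frac{b_l}{r_l}\Big)^j\qquad(0\le j\le p+1).$$
By the Leibniz rule and the multinomial theorem, the $j$th derivative of the $i$th summand is at most $CH_i(\sum_{l\ge i}b_l/r_l)^j$ in absolute value. The $\psi$ terms contribute at most $C\sum_t|u_t|^j$. The norm of a symmetric tensor is attained on the diagonal, so the derivative bounds follow. The bound on $\bar f(0)$ follows from (W3).

(iii) For $s\in M$, let $\eta_s$ be the probability that $s$ is the first toss to differ from the likely run. By (3.1) and (W2),
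$$\eta_s\le\pi_s\min\{\sigma(\xi_s),1-\sigma(\xi_s)\}\le\pi_s\sigma'(\xi_s)\le\delta_s\frac{r(s)}{a(s)}.\tag{3.3}$$
Suppose the likely run points to $t$. Then $\xi_t<3/2$ by (W1). If $\xi_t\ge-2$, then (3.1) gives $\lambda_t\le10\delta_t$. If $\xi_t<-2$, the same bound holds because $\delta_t\ge1$. The walk either follows the likely run or leaves it, so
$$1\le\lambda_t+\sum_{s\in M}\eta_s\le\kappa\|\bar F(z)\|.$$

(iv) We have $\delta_tz_t\le CH(t)\pi_t$ for every $t$. This is trivial for $z_t\le0$. Otherwise it follows from (3.1), (3.2) and $\lambda_t\le\pi_t$.

A coin outside $M$ is tossed only after the walk has left the likely run, at the same level or a higher one. Thus
$$\sum_{t\notin M,\ \ell(t)=i}\pi_t\le2\sum_{s\in M,\ \ell(s)\ge i}\eta_s.$$
Multiply by $CH_i$, sum over $i<n$, and apply (3.3). ∎

Part (i) says that $\bar f$ is a zero-chain. Part (iv) charges the violation of the Minty inequality to the at most $2m$ coordinates in $M$. The next lemma turns such a function into a lower bound. Its proof is in Appendix A.

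**Lemma 3.2.** *There is a constant $C_0=C_0(p)$ with the following property. Assume (W1)–(W3), and let $\bar F(\bar z)=0$ and $\Gamma\ge0$. Suppose that*
$$\langle\bar F(z),z-\bar z\rangle\ge-\Gamma\|\bar F(z)\|\quad\text{for all }z,$$
*and that the left side is nonnegative whenever the likely run is the goal. Let $g\ge\epsilon$ and $\beta=C_0(\kappa\Lambda)^{1/p}h(g)$. If*
$$\beta\|\bar z\|\le D\qquad\text{and}\qquad4\beta\Gamma\le\rho g^{q-1},\tag{3.4}$$
*then $\mathcal F_{\rm mm}$ requires $N$ queries. If all signs are $+1$, then so does $\mathcal F_{\min}$.*

### 3.2 Min-Max Problems

With two players, the payoff can rise and fall along the chain. A range of $O(m)$ then supports a chain of length $2^m$.

**Theorem 3.3.** *Let $p\ge1$, assume (2.1), and put $X=\rho L^{1/p}\epsilon^{q-\frac{p+1}p}$. Then $\mathcal F_{\rm mm}$ requires $2^{cX^{1/7}}-2$ queries.*

*Proof.* Take $r_i=a_i=1$ and $H_i=4m$. Each non-leaf vertex $S$ holds a maximizing coordinate $y_S$ and a minimizing coordinate $x_S$. Number the coordinates recursively in the order: left subtree, $y_S$, $x_S$, right subtree. At a vertex $S$ of level $i\ge1$, the walk tosses both coins and acts as follows.

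| | $x_S$ off | $x_S$ on |
|---|---|---|
| $y_S$ off | move left | stop with $v=-(2i+1)$ and point to $y_S$ |
| $y_S$ on | stop with $v=2i+1$ and point to $x_S$ | move right |

A run that reaches a leaf has $v=0$. The run to the rightmost leaf is the goal. A run to any other leaf points to $y_S$, where $S$ is the vertex of its last left turn.

*The three properties.* For such a run, the coordinate just before $y_S$, if there is one, is the $x$ coordinate of its last right turn. That coin was found on. The other cases of (W1) can be read from the table. For (W3), assign the whole payoff to the vertex where the walk stops.

The two stopping payoffs at level $i$ lie in $[2i,2i+1]$ and $[-2i-1,-2i]$. Every payoff at a lower level lies in $[-2i+1,2i-1]$. Whatever the other coin shows, turning $y_S$ on therefore raises the payoff by an amount in $[1,4i]$. Likewise, turning $x_S$ on lowers it by an amount in $[1,4i]$. This proves (W2).

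We have $\kappa=10+2m$ and $\Lambda\le Cm^{2+(p+1)/2}$. Hence $(\kappa\Lambda)^{1/p}\le Cm^4$.

*The Minty point.* By (3.2) and Lemma 3.1(iv) with $n=m+1$, there is a constant $A\ge2$ such that
$$\sum_t\delta_tz_t\le Am^2\sum_{s\in M}\delta_s.$$
Set $\bar z_t=Am^2$ for the $2m$ coins tossed by the goal, and $\bar z_t=0$ otherwise. Then $\bar F(\bar z)=0$, and
$$\langle\bar F(z),z-\bar z\rangle=\sum_t\delta_t(\bar z_t-z_t)\ge\sum_{s\in M}\delta_s(\bar z_s-Am^2).$$
The last sum is zero when the likely run is the goal. It is always at least $-\Gamma\|\bar F(z)\|$, where $\Gamma=Am^2\sqrt{2m}=\|\bar z\|$.

*The choice of $m$.* Take $g=\epsilon$ in Lemma 3.2. Then $4\beta\Gamma\le C_1m^7h(\epsilon)$ for a constant $C_1$. Since $Xh(\epsilon)=\rho\epsilon^{q-1}\le D$, both conditions in (3.4) hold for $m=\lfloor(X/C_1)^{1/7}\rfloor$. If $m\ge1$, the lemma gives the bound $N=2^{m+1}-2$, which proves the claim with $c=C_1^{-1/7}$. If $m=0$, the claim is vacuous. ∎

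### 3.3 Minimization: the Lower Bound

With one player, the payoff must decrease along the chain, so a subtree of level $i$ has a range of order $2^i$. To keep the function smooth, we give level $i$ the length scale $2^{i/(p+1)}$. A cutoff level $n$ then divides the tree. The coordinates at or above level $n$ are paid for by $D$, and those below it by $\rho$.

**Theorem 3.4.** *Let $p\ge2$ and assume (2.1). Then $\mathcal F_{\min}$ requires $c\,\mathcal T$ queries.*

*Proof.* For integers $1\le n\le m$, take all signs $+1$ and
$$r_i=2^{i/(p+1)},\qquad a_i=r_i^2+2^{\,i-|i-n|/(2p+2)},\qquad H_i=C_2\,2^i,$$
where $C_2$ is a large constant. Since $p\ge2$, geometric series give
$$\sum_i\frac{a_i}{2^i}\le C,\qquad\sum_i\frac{r_i}{a_i}\le C,\qquad\sum_{i<n}r_i\Big(1+\frac{2^i}{a_i}\Big)\le Cr_n.\tag{3.5}$$
Also, $a_i\ge2^n$ for $i\ge n$.

Number the coordinates recursively in the order: left subtree, first coin, right subtree, second coin. At a non-leaf vertex, the walk tosses the first coin and moves left if it is off. Otherwise it tosses the second coin, moves right if that is off, and stops if it is on.

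This is a binary search: after an off toss the walk examines only smaller coordinates, and after an on toss only larger ones. Let $j$ be the largest coin found on, with $j=0$ if there is none. Put $v=-2\sum_{s\le j}a(s)$. The run with $j=N$ is the goal, and every other run points to $j+1$.

*The three properties.* The subtree of a level-$i$ vertex occupies an interval $(j_0,j_1]$ of coordinates, which is empty for a leaf. By (3.5),
$$\sum_{j_0<s\le j_1}a(s)=\sum_{l\le i}2^{i-l+1}a_l\le C2^i.$$
When the walk enters this vertex, the largest coin found on is $j_0$. Unless the vertex is the root, coin $j_1+1$ belongs to its parent and has just been found off. If the walk stops here, then $j=j_1$. This proves (W1).

For (W3), let the reward at a vertex be the change in $-2\sum_{s\le j}a(s)$ caused by its tosses, plus the $\Phi$ term if the walk stops there. The last display and $a_{i+1}\le C2^i$ give (W3) and the upper bound in (W2).

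Now suppose coin $t$ is tossed. If it is on, then $j\ge t$ and the payoff is at most $-2\sum_{s\le t}a(s)$. If it is off, then $j<t$ and the payoff is at least $-2\sum_{s\le t}a(s)+a(t)$. This gives the lower bound in (W2).

By (3.5), $\kappa\le C$. Young's convolution inequality gives $\Lambda\le C$, because
$$\sum_i2^i\Big(\sum_{l\ge i}\frac{b_l}{r_l}\Big)^{p+1}=\sum_i\Big(\sum_{l\ge i}2^{-(l-i)/(p+1)}b_l\Big)^{p+1}\le C\sum_lb_l^{p+1}\le C.$$

*The Minty point.* Set $\bar z_t=Ar(t)$ if $\ell(t)\ge n$, and $\bar z_t=0$ otherwise, where $A\ge2$ is a constant. Both root coins are on at $\bar z$, so $\bar F(\bar z)=0$. Using $p\ge2$ again,
$$\|\bar z\|^2=A^2\sum_{i=n}^m2^{m-i+1}r_i^2\le CA^2\,2^{m-n}r_n^2.$$
By (3.2), every term $\delta_t(\bar z_t-z_t)$ with $\ell(t)\ge n$ is nonnegative. Discard those with $t\notin M$ and apply Lemma 3.1(iv):
$$\langle\bar F(z),z-\bar z\rangle\ge\sum_{s\in M}\delta_s\Big(\bar z_s-2r(s)-Cr(s)\frac{2^{\min\{\ell(s),n\}}}{a(s)}\Big).$$
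Since $a_i\ge2^n$ for $i\ge n$, a large constant $A$ makes every bracket with $\ell(s)\ge n$ nonnegative. The goal tosses only the root coins, so the sum is nonnegative when the likely run is the goal. In general, (3.5) bounds the remaining terms below by $-Cr_n\|\bar F(z)\|$. We may therefore take $\Gamma=Cr_n$, and $\Gamma=0$ if $n=1$.

*The choice of $n$ and $m$.* Let $g$ attain the maximum in (2.2), and write $h=h(g)$. For a suitable constant $C_3$, the conditions (3.4) follow from

(a) $n=1$ or $C_3hr_n\le\rho g^{q-1}$, and

(b) $C_3hr_n2^{(m-n)/2}\le D$.

Take the largest $n\ge1$ satisfying (a). Then $hr_n\ge cR(g)$.

Suppose (b) fails for $m=n$. Since $\rho g^{q-1}\le D$, this forces $n=1$ and $D\le Ch$. Then $\mathcal T\le(D/h)^{p+1}\le C$, and the theorem is vacuous for small $c$.

Otherwise, take the largest $m\ge n$ satisfying (b). Lemma 3.2 applies, and
$$N\ge2^{m-n}r_n^{p+1}\ge c\,\frac{D^2}{h^2}\,r_n^{p-1}\ge c\,\frac{D^2R(g)^{p-1}}{h^{p+1}}=c\,\mathcal T.\qquad∎$$

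### 3.4 Minimization: a Matching Algorithm

We replace the half-step of HOEG+ by an approximate proximal step that is long enough to overcome the slack in Assumption 2. The outer update is a separating-hyperplane step in the style of Solodov and Svaiter (1999). Alacaoglu et al. (2024) also use inexact proximal steps under the weak-MVI. The inner loop is the regularized Taylor method of Nesterov and Polyak (2006) and Birgin et al. (2017).

Let $R_0=R(\epsilon)$. For $s\ge0$, define $\gamma(s)\ge\epsilon$ and $\Psi(s)$ by
$$R(\gamma(s))=\max\{s/4,R_0\},\qquad\Psi(s)=\frac12\int_0^s\gamma(u)\min\Big\{1,\frac u{4R_0}\Big\}\,du.$$
The function $w\mapsto\Psi(\|w\|)$ is nonnegative and $C^1$. Write $T_p(\cdot\,;w)$ for the Taylor polynomial of $f$ of degree $p$ at $w$.

**Algorithm 1.** Set $z_0=0$. For $k=0,1,\dots$:

1. Put $\phi(w)=f(w)+\Psi(\|w-z_k\|)$ and $w_0=z_k$. For $t=1,2,\dots$, choose
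$$w_t\in\operatorname*{argmin}_w\Big\{T_p(w;w_{t-1})+\frac{2L}{(p+1)!}\|w-w_{t-1}\|^{p+1}+\Psi(\|w-z_k\|)\Big\},$$
until $\|\nabla\phi(w_t)\|\le\gamma(\|w_t-z_k\|)/8$.
2. Set $z_{k+\frac12}=w_t$. If $\|F(z_{k+\frac12})\|\le\epsilon$, return this point.
3. Set $z_{k+1}=z_k-\frac14\|z_{k+\frac12}-z_k\|\,F(z_{k+\frac12})/\|F(z_{k+\frac12})\|$.

The models in step 1 are coercive, so their minimizers exist. We count only queries, not the work of minimizing these models. In the next two lemmas, $f\in\mathcal F_{\min}$ and $g_k=\gamma(\|z_{k+\frac12}-z_k\|)$.

**Lemma 3.5.** *Over the iterations that complete step 1, we have $R(g_k)\le D$ and $\sum_kR(g_k)^2\le2D^2$.*

*Proof.* Write $G=F(z_{k+\frac12})$ and $s=\|z_{k+\frac12}-z_k\|$. If $s\le4R_0$, then $g_k=\epsilon$ and $\|G\|\le\epsilon/2+\epsilon/8$. In this case the algorithm returns, and $R(g_k)\le D$ by (2.1).

Otherwise $s=4R(g_k)$, and $G$ is within $g_k/8$ of $\frac{g_k}{2s}(z_k-z_{k+\frac12})$. Therefore $0<\|G\|\le\frac58g_k$ and
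$$\langle G,z_k-z_{k+\frac12}\rangle\ge\tfrac38g_ks\ge\tfrac{12}5R(g_k)\|G\|.$$
Assumption 2 gives $\langle G,z_{k+\frac12}-z^*\rangle\ge-\frac12R(g_k)\|G\|$. Adding the two bounds yields $\langle G,z_k-z^*\rangle\ge R(g_k)\|G\|$. Thus $R(g_k)\le\|z_k-z^*\|$, and step 3, if executed, gives
$$\|z_{k+1}-z^*\|^2\le\|z_k-z^*\|^2-R(g_k)^2.$$
Telescoping proves both claims, with the returning iteration contributing at most $D^2$. ∎

**Lemma 3.6.** *Step 1 of iteration $k$ terminates after at most $C\,\mathcal T\,R(g_k)^2/D^2$ queries.*

*Proof.* Assumption 1 implies $|f(w')-T_p(w';w)|\le\frac L{(p+1)!}\|w'-w\|^{p+1}$. Minimality of $w_t$ and its first-order condition then give
$$\phi(w_{t-1})-\phi(w_t)\ge\frac L{(p+1)!}\|w_t-w_{t-1}\|^{p+1},\qquad\|\nabla\phi(w_t)\|\le\frac{3L}{p!}\|w_t-w_{t-1}\|^p.$$
Put $\gamma_t=\gamma(\|w_t-z_k\|)\ge\epsilon$. If $w_t$ fails the stopping test, it follows that
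$$\phi(w_{t-1})-\phi(w_t)\ge cL\,h(\gamma_t)^{p+1}.\tag{3.6}$$
Since $\phi$ is bounded below, the loop stops at some index $T$, and $\gamma_T=g_k$.

The first model lies between $\phi$ and $\phi+\frac{3L}{(p+1)!}\|\cdot-z_k\|^{p+1}$, and $w_1$ minimizes it globally. Since $\|w_t-z_k\|\le4R(\gamma_t)$, we obtain
$$\phi(w_1)-\phi(w_t)\le CL\,R(\gamma_t)^{p+1}\qquad(1\le t\le T).\tag{3.7}$$

For $i\ge0$, define $g^{(i)}$ by $R(g^{(i)})=2^iR_0$, and put $Q_i=(R(g^{(i)})/h(g^{(i)}))^{p+1}\ge1$. Say that $t$ has class $i$ if $g^{(i)}\le\gamma_t<g^{(i+1)}$. Let $I$ be the class of $T$. We count the indices $2\le t<T$.

- For each $i<I$, apply (3.7) at the last index of class $i$. By (3.6), there are at most $CQ_i$ indices of that class.
- Apply (3.7) at $T$. By (3.6), there are at most $CQ_I$ indices of class $I$ or higher.

For $i\le I$, Lemma 3.5 gives $R(g^{(i)})\le R(g_k)\le D$. Hence $Q_i\le\mathcal T\,4^iR_0^2/D^2$ by (2.2). The number of queries is therefore
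$$T+1\le3+C\sum_{i\le I}Q_i\le C\,\mathcal T\,R(g_k)^2/D^2.\qquad∎$$

**Theorem 3.7.** *Let $p\ge1$ and assume (2.1). For every $f\in\mathcal F_{\min}$, Algorithm 1 returns an $\epsilon$-stationary point after at most $C\,\mathcal T$ queries to derivatives of order at most $p$. If $q<\frac{p+1}p$, then every minimization problem satisfying Assumptions 1 and 2 is automatically bounded below.*

*Proof.* Since $R(g_k)\ge R_0$, Lemma 3.5 bounds the number of outer iterations. Summing the bound of Lemma 3.6 over them gives the first claim.

For the second claim, suppose $F(z)=-\mu(z-z^*)$ with $\mu>0$ and $z\ne z^*$. Assumption 2 gives $\|z-z^*\|\le\frac\rho2\|F(z)\|^{q-1}$. By Assumption 1, $\|F(z)\|$ grows at most like $\|z-z^*\|^p$. Since $p(q-1)<1$, all such points lie in a closed ball $\mathcal B$ of some radius $s_0$ around $z^*$.

Suppose $f(z')<\min_{\mathcal B}f$ for some $z'$. Minimize $f(z)+\eta(\|z-z^*\|-s_0)_+^2$ over $\|z-z^*\|\le\|z'-z^*\|$. For small $\eta>0$, a minimizer lies outside $\mathcal B$. Its optimality condition reads $F(z)=-\mu(z-z^*)$ with $\mu>0$, which is a contradiction. ∎

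**Corollary 3.8.** *Let $p\ge2$ and assume (2.1). Up to factors depending only on $p$, the query complexity of $\mathcal F_{\min}$ is $\mathcal T$. In particular:*

*(i) For $1\le q\le\frac{p+1}p$, it is*
$$D^2\Big(\frac L\epsilon\Big)^{2/p}\Big(1+\rho L^{1/p}\epsilon^{q-\frac{p+1}p}\Big)^{p-1}.$$

*(ii) For the standard weak-MVI ($q=2$), it is*
$$\frac{LD^2}\epsilon+\frac{\rho L^{3/2}D^2}{\sqrt\epsilon}\quad(p=2),\qquad\Big(\frac{LD^p}\epsilon\Big)^{2/p}+\big(\rho LD^{p-1}\big)^{\frac{p+1}p}\quad(p\ge3).$$

*Proof.* Combine Theorems 3.4 and 3.7. In case (i), and when $p=q=2$, the expression in (2.2) decreases in $g$, so its maximum is at $g=\epsilon$.

For $q=2$ and $p\ge3$, the expression is comparable to $D^2h^{-2}+D^2(\rho L)^{p-1}h^{p^2-2p-1}$, where $h=h(g)$. The first term decreases and the second increases, so $\mathcal T$ is comparable to the first term at $g=\epsilon$ plus the whole expression at $R(g)=D$. The latter equals $(D/h)^{p+1}$, with $h$ comparable to $\min\{D,(D/(\rho L))^{1/p}\}$. ∎

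## 4 Conclusion

Neither exponent in the guarantee of Vyas and Bullins can be improved by a dimension-free method. The rate $\epsilon^{-2/p}$ is optimal for $p\ge2$. For every $\rho>0$, any weak-MVI exponent $1<q<\frac{p+1}p$ makes min-max problems superpolynomially hard. For minimization with $p\ge2$, the same change moves the optimal rate continuously toward that of general non-convex optimization.

We have not optimized the power $1/7$ in Theorem 3.3. That theorem also uses exponentially large dimension $d$, so it leaves open whether $\mathrm{poly}(d,1/\epsilon)$ queries suffice when $q<\frac{p+1}p$.

## A Supporting Lemmas

### A.1 Proof of Lemma 3.2

**Construction.** Let $K\ge1$ be an upper bound on each of
$$|\bar f(0)|,\qquad\|\nabla^j\bar f\|\ \ (1\le j\le p),\qquad\|\bar z\|,\qquad\Big(\sum_tr(t)^2\Big)^{1/2}.$$
Put $B=C_4K$, where $C_4\ge4$ is a large constant. Give each player dimension $d'=\lceil N+128N^2B^2\rceil$. By Lemma 3.1(ii), we can take $K$, and hence $d'$, polynomial in $N$ in both applications.

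Draw uniformly random orthonormal vectors $u_1,\dots,u_N$, with $u_t$ in the $x$-space if $\varsigma_t=1$ and in the $y$-space otherwise. Let $U$ be the matrix with these columns. Define
$$\chi(z)=1-\sigma\Big(\frac{\|z\|}{4B}\Big),\qquad W(x)=B^2\psi\Big(\frac{\|x\|}B\Big),$$
$$\hat f(z)=\chi(z)\,\bar f(U^\top z)+W(x)-W(y).$$
If all signs are $+1$, omit $y$. Then $\hat f$ is bounded below, since $\chi$ has compact support and $W\ge0$.

Let $\hat F$ be the min-max operator of $\hat f$, and let $\hat z=(\hat x,\hat y)=U\bar z$. Since $\|\hat z\|<B$, we have $\hat F(\hat z)=0$.

**Smoothness.** For $1\le j\le p+1$, we have $\|\nabla^j\chi\|\le CB^{-j}$ and $\|\nabla^jW\|\le CB^{2-j}$. On the support of $\chi$, we have $|\bar f(U^\top z)|\le9KB$. The Leibniz rule gives
$$\|\nabla^{p+1}\hat f\|\le C\Lambda,\qquad\big\|\nabla\big(\chi(z)\bar f(U^\top z)\big)\big\|\le CK,$$
with constants independent of $C_4$.

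**The Minty inequality.** The $W$ terms contribute $(\mu_xx,\mu_yy)$ to $\hat F$. Here $\mu_x\ge0$, and $\mu_x=0$ unless $\|x\|\ge B$. Hence $\langle\mu_xx,x-\hat x\rangle\ge\mu_x\|x\|^2/2$. The same statements hold for $y$.

Suppose $\|z\|\ge4B$. One block, say $x$, has norm at least $\|z\|/2\ge2B$, so $\mu_x\|x\|=B$. For large $C_4$,
$$\|\hat F(z)\|\ge B-CK\ge1,\qquad\langle\hat F(z),z-\hat z\rangle\ge(B/4-CK)\|z\|\ge0.$$

Suppose instead that $\|z\|<4B$. Put $w=U^\top z$ and $(G_x,G_y)=U\bar F(w)$, so that $\hat F(z)=(G_x+\mu_xx,\ G_y+\mu_yy)$. If $\mu_x>0$, then (3.2) gives
$$\langle G_x,x\rangle\ge-2K\|G_x\|\ge-\tfrac12\|G_x\|\|x\|.$$
Therefore $\|G_x+\mu_xx\|^2\ge\frac34\|G_x\|^2$, and likewise for $y$. It follows that
$$\|\hat F(z)\|\ge\tfrac12\|\bar F(w)\|,\qquad\langle\hat F(z),z-\hat z\rangle\ge\langle\bar F(w),w-\bar z\rangle.$$

Combining the two cases with Lemma 3.1(iii) and (W1) gives two facts.

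1. If $\|\hat F(z)\|<\frac1{2\kappa}$, then $\|z\|<4B$ and the likely run at $w$ is the goal. In particular, $\langle u_N,z\rangle>1$ and $\langle\hat F(z),z-\hat z\rangle\ge0$.
2. At every $z$, we have $\langle\hat F(z),z-\hat z\rangle\ge-2\Gamma\|\hat F(z)\|$.

**Scaling.** Set $f(z)=4\kappa g\beta\,\hat f(z/\beta)$ and $z^*=\beta\hat z$. Then $F(z)=4\kappa g\,\hat F(z/\beta)$ and $\|z^*\|\le D$. For large $C_0$,
$$\|\nabla^{p+1}f\|\le C\kappa\Lambda g\beta^{-p}\le L,$$
so Assumption 1 holds.

Where $\|F(z)\|<2g$, fact 1 gives $\langle F(z),z-z^*\rangle\ge0$. Elsewhere, fact 2 and (3.4) give
$$\langle F(z),z-z^*\rangle\ge-2\beta\Gamma\|F(z)\|\ge-\tfrac\rho2g^{q-1}\|F(z)\|\ge-\tfrac\rho2\|F(z)\|^q.$$
So Assumption 2 holds. Since $g\ge\epsilon$, it remains to show that a point with $\|\hat F\|<\frac1{2\kappa}$ is hard to find.

**Counting queries.** Fix the random bits of the algorithm. Let $\hat f_t$ be $\hat f$ with $u_{t+1},\dots,u_N$ replaced by zero. Consider the simulation that answers the $t$th query $z^{(t)}$ using $\hat f_t$.

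In this simulation, $z^{(t)}$ depends only on $u_1,\dots,u_{t-1}$. Given these vectors, each $u_s$ with $s\ge t$ is uniform on the unit sphere of a subspace of dimension at least $d'-N$. Chebyshev's inequality gives
$$\Pr\big[\|z^{(t)}\|\le8B\ \text{ and }\ |\langle u_s,z^{(t)}\rangle|\ge1\big]\le\frac{64B^2}{d'-N}\le\frac1{2N^2}.$$
With probability at least $1/2$, none of these events occurs for $1\le t\le s\le N$.

In that case, $\hat f_t=\hat f$ in a neighborhood of each $z^{(t)}$. This follows from Lemma 3.1(i) if $\|z^{(t)}\|\le8B$, and from the vanishing of $\chi$ otherwise. The simulation therefore coincides with the true execution. By fact 1, none of the first $N$ queries has $\|\hat F\|<\frac1{2\kappa}$.

Averaging over the random bits yields a fixed $U$ for which this happens with probability at least $1/2$. ∎
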